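# Dynamic Sum-Radii Clustering with Changes Charged per Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dynamic Sum-Radii Clustering, introduced by Blanchard and Schabanel (2017), $n$ clients are clustered at each of $T$ time steps. A cluster pays for its radius whatever its size, yet changes are paid for client by client. We ask what happens when the changing cost also ignores size, so that a cluster pays once whenever its membership changes. For arbitrary (non-metric) distances, we show that the best polynomial-time approximation ratio becomes $\Theta(\log^2 n)$, assuming only $P\neq NP$. We give a deterministic $O(\log n\cdot\log\min(n,T))$-approximation and prove that ratio $c_0\log^2 n$ is NP-hard for some constant $c_0>0$. If a cluster pays only when it gains members, or only when it loses members, the threshold remains $\Theta(\log n)$.

**Keywords:** Facility Location, Dynamic Clustering, Approximation Algorithms, Hardness of Approximation

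## 1 Introduction

**Context.** Groups in evolving networks often change collectively: a herd splits, two classes share a room, a team joins another department. A summary of the network records each of these as one event, however many individuals take part. An objective that charges for every individual who moves does not see them this way. It lets small groups reorganize cheaply, and it keeps large groups together long after they have separated.

**Previous work.** Eisenstat, Mathieu and Schabanel [12] introduced facility location with evolving distances, where each client pays its distance to its facility and a fee for each reassignment. An, Norouzi-Fard and Svensson [4] gave a constant approximation for metric distances. Blanchard and Schabanel [5] replaced the sum of distances by the sum of cluster radii [7], in order to treat clusters of very different sizes alike. For arbitrary distances they showed that the approximation threshold is $\Theta(\log n)$.

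All three papers count changes per client. Other models constrain the motion of centers [10] or count changes to the set of centers [6], and do not charge for changes of membership. Subtrajectory clustering [1] groups portions of trajectories by set cover techniques. We know of no earlier bounds for the objective studied here.

Among hardness results, the closest is that of Halperin and Krauthgamer [14]. They ruled out ratio $\log^{2-\varepsilon}k$ for Group Steiner Tree with $k$ groups, unless NP has zero-error quasi-polynomial algorithms. Grandoni, Laekhanukit and Li [13] obtained the threshold $\Theta(\log^2k/\log\log k)$ for quasi-polynomial algorithms for Directed Steiner Tree, under stronger assumptions. Our lower bound is a full $\Omega(\log^2 n)$, and it comes from a deterministic polynomial-time reduction.

**Our approach: charging clusters for change.** We apply the principle of [5] to the other half of its objective: a cluster pays a fixed fee whenever its set of members changes. A client can then move for free, provided that the cluster it leaves and the cluster it joins both pay *at that same moment*. We show that this need to synchronize costs exactly one more logarithm.

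The algorithm combines the preprocessing of [12] and the batching of [5] with a dyadic decomposition of time. The main contribution is the lower bound. Like [14], it composes set cover gadgets recursively, and the gadget is that of Lund and Yannakakis [15]. We also use the scale-by-scale counting familiar from two-hop shortcuts on a path [3], and two-point sampling [8]. The new feature is a recursion of depth only $O(\log\log n)$, in which each level multiplies the gap by $25$ while the logarithm of the size grows at rate $5$.

## 2 Definitions and Main Results

### 2.1 Definitions

The input is that of Dynamic Sum-Radii Clustering (DSRC) [5]. It consists of a set $F$ of facilities, a set $C$ of $n$ clients, distances $d_{ijt}\ge0$ and opening costs $f_{it}\ge0$ for $i\in F$, $j\in C$, $t\in[T]$, and a changing cost $g\ge0$. No triangle inequality is assumed. We take $n,T\ge2$, and $\log$ is in base 2.

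A solution assigns each client to one facility at each step. Let $C_{it}$ be the set of clients assigned to $i$ at time $t$. The **opening cost** is $\sum_{i,t}o_{it}(C_{it})$, where
$$o_{it}(\emptyset)=0,\qquad o_{it}(S)=f_{it}+\max_{j\in S}d_{ijt}\quad\text{for }S\ne\emptyset .$$
Each $o_{it}$ is monotone and subadditive. We minimize the opening cost plus one of two **changing costs**:

- **Roster-DSRC:** pay $g$ for each $(i,t)\in F\times[T-1]$ with $C_{i,t+1}\neq C_{it}$.
- **Arrival-DSRC:** pay $g$ for each $(i,t)\in F\times[T-1]$ with $C_{i,t+1}\not\subseteq C_{it}$.

Charging only for departures is Arrival-DSRC with time reversed. These distinctions do not arise in [5], because arrivals and departures are equally numerous when counted per client. We write OPT for the optimum of the variant under discussion.

**Pieces.** A *piece* consists of a facility $i$, a time interval $I$, and nonempty client sets $(S_t)_{t\in I}$. In Roster-DSRC these sets must all be equal. In Arrival-DSRC they must satisfy $S_t\supseteq S_{t+1}$. The piece *covers* $(j,t)$ if $t\in I$ and $j\in S_t$. Its cost is $\sum_{t\in I}o_{it}(S_t)+g\,\partial(I)$, where
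$$\partial(I)=\begin{cases}\mathbb 1_{\{\min I>1\}}+\mathbb 1_{\{\max I<T\}}&\text{in Roster-DSRC,}\\ \mathbb 1_{\{\min I>1\}}&\text{in Arrival-DSRC.}\end{cases}$$
A *tiling* is a set of pieces covering every pair $(j,t)$ exactly once.

**Lemma 1 (Proof in Appendix A.1).** *Every solution yields a tiling of at most twice its cost, with at most one piece for each pair $(i,I)$. Every tiling yields a solution of at most its cost.*

### 2.2 Preprocessing

We compute a fractional tiling by linear programming, and then coarsen time so that $T$ no longer matters.

**Lemma 2 (Adapted from [5, 12]; proof in Appendix A.2).** *For either variant, one can compute in polynomial time a nonnegatively weighted family of pieces, a partition of $[T]$ into intervals called epochs, and a grouping of these into batches of at most $n$ consecutive epochs, such that:*

- *every piece lies within one batch;*
- *for every client $j$ and epoch $E$, the pieces covering $j$ throughout $E$ have total weight at least $1/2$; and*
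- *the weighted cost of the family is at most $10\,\mathrm{OPT}$.*

### 2.3 Our main results

Let $H=\lceil\log\min(n,T)\rceil$.

**Theorem 1 (Algorithm).** *Algorithm 1 runs in deterministic polynomial time. Its approximation ratio is at most $80H(1+2\ln n)$ for Roster-DSRC and at most $20(1+2\ln n)$ for Arrival-DSRC.*

With arbitrary distances, a single time step already encodes Set Cover [5, Proposition 1]. By [11], the second ratio is therefore optimal up to a constant factor unless $P=NP$. Our main result says that the first is too, as a function of $n$.

**Theorem 2 (Hardness).** *There is a constant $c_0>0$ such that approximating Roster-DSRC with arbitrary distances within $c_0\log^2n$ is NP-hard. This holds even when $g=1$, all $f_{it}$ are zero, and the distances take only two values.*

## 3 Tight approximation algorithm for the general case

We cover the client–epoch pairs greedily and then remove the overlaps. In Roster-DSRC a client cannot leave a piece early for free, so we first make the intervals *laminar*: any two are nested or disjoint.

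**Algorithm 1: Cover and trim**

1. Compute the pieces, epochs and batches of Lemma 2.
2. *(Roster-DSRC only.)* On each batch, build a binary tree of height at most $H$ whose leaves are its epochs in order. View each node as a time interval. Replace each piece by its restrictions to the maximal nodes contained in its interval.
3. Run the greedy weighted set cover algorithm, using the costs of the pieces. The elements are the pairs $(j,E)$, and a piece contains $(j,E)$ if it covers $j$ throughout the epoch $E$.
4. For each client $j$, set $t:=T$ and repeat the following until $t=0$. Among the selected pieces covering $(j,t)$, take one whose interval $I$ is longest, assign $j$ to its facility during $[\min I,t]$, and set $t:=\min I-1$.

We first bound the cost of the cover, and then show that trimming does not increase it.

**Lemma 3.** *The pieces selected in Step 3 cost at most $80H(1+2\ln n)\,\mathrm{OPT}$ in Roster-DSRC, and at most $20(1+2\ln n)\,\mathrm{OPT}$ in Arrival-DSRC.*

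*Proof.* In Step 2, give each restriction the weight of its original piece. An interval has at most two maximal nodes at each depth, so a piece is replaced by at most $2H$ time-disjoint restrictions. Together they contain the same pairs $(j,E)$ as the piece did.

A piece with interval $[T]$ is unchanged. Any other piece has $\partial(I)\ge1$, and the values of $\partial$ on its restrictions sum to at most $4H$. Step 2 therefore multiplies the weighted cost by at most $4H$.

In both variants, doubling the weights gives a fractional set cover. Each piece lies within a batch, so it contains at most $n^2$ elements. The greedy cover costs at most $1+\ln(n^2)$ times any fractional cover [9]. ∎

**Lemma 4.** *The solution of Step 4 costs no more than the selected pieces.*

*Proof.* Keep each client in a piece only at the times when Step 4 uses that piece for it, and discard empty sets and empty pieces. Every $(j,t)$ is now covered exactly once. Each client stays in each piece for a prefix of its interval, so in Arrival-DSRC we have a tiling.

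In Roster-DSRC we must also show that every nonempty prefix is the whole interval, that is, $t=\max I$ at each iteration. This is clear when $t=T$. Otherwise $t=\min I'-1$, where $I'$ is the interval chosen just before. If $I$ contained $t+1$, then by laminarity it would strictly contain $I'$. Its piece would then have been preferred in the previous iteration, a contradiction.

In both variants the cost has not increased, because the $o_{it}$ are monotone. Lemma 1 concludes the proof. ∎

Lemmas 2, 3 and 4 prove Theorem 1.

## 4 Lower bound for the general case

We first build a combinatorial gadget, and then combine it with Label Cover. Fix an alphabet $\Sigma$ with $|\Sigma|\le N$, where $N$ is large. We need almost independent families of maps.

**Fact 1 ([17, 2]).** *Let $q\ge 2$ be a power of two and let $\ell\ge1$. There is a multiset $\mathcal H(q,\ell)$ of $(q^\ell\log N)^{O(1)}$ maps from $\Sigma$ to a $q$-element set with the following property. A uniformly random member takes any prescribed values on any $p\le\ell$ distinct symbols with probability between $q^{-p}/2$ and $2q^{-p}$. The multiset can be built in time polynomial in $q^\ell$ and $N$.*

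This is an almost $(\ell\log q)$-wise independent space on $|\Sigma|\log q$ bits, with error $q^{-\ell}/2$. We use the parameters
$$h=2^{24},\qquad D_k=5^k,\qquad \alpha_k=hD_k^2,\qquad \ell_k=16h^2D_k,\qquad \eta_k=\tfrac12\,64^{-k}.$$
Maps in $\mathcal H(2,\ell)$ take values in $\{0,1\}$, and maps in $\mathcal H(h,2)$ take values in $[h]$.

### 4.1 A hard gadget family

The gadget $G_k$ has an interval of time steps, called its *horizon*, and a set $\Omega_k$ of *sites*. Each site $\omega$ has a *level* in $\{0,\dots,k\}$ and a *lifetime* $L_\omega$, which is a subset of the horizon. Sites will become groups of facilities.

The gadget also has an indexed family $\mathcal R_k$ of *requests*, which will become clients. A request $\rho$ gives an itinerary for each symbol. Formally, it maps each $b\in\Sigma$ and each step $t$ to a pair $\rho(b,t)\in\Omega_k\times\{0,1\}$, in such a way that
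$$\rho(b,t)=(\omega,\beta)\ \Longrightarrow\ t\in L_\omega\ \text{ and }\ \rho(b,t')=(\omega,\beta)\text{ for all }t'\in L_\omega. \tag{1}$$

**The gadget $G_0$.** There is one time step and one site $\omega$ of level 0, alive at that step. For each $e\in\mathcal H(2,\ell_0)$ there is a request sending $b$ to $(\omega,e(b))$.

**The gadget $G_k$ for $k\ge1$.** Let $M$ be the least power of two with $M\ge4h|\mathcal R_{k-1}|$. Fix a map $\psi:\mathbb F_M\to\mathcal R_{k-1}$ under which each request has at least $4h$ preimages.

The horizon consists of $Q=(2h)^{D_k}$ consecutive *cells*. Each cell consists of $M$ consecutive *frames*, indexed by $\mathbb F_M$. Each frame carries its own translated copy of $G_{k-1}$, whose sites we call *old*. A cell thus has $W=M|\Omega_{k-1}|$ old sites.

For each cell $\kappa$ and each $\nu\in[W]$, add a *new* site $(\kappa,\nu)$ of level $k$. Its lifetime is the whole horizon except $\kappa$. Exactly half of the sites are new.

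There is one request for each choice of

- cells $\kappa_1,\dots,\kappa_h$ and an index $\nu\in[W]$;
- maps $\sigma\in\mathcal H(h,2)$ and $e\in\mathcal H(2,\ell_k)$; and
- an affine map $\lambda:\mathbb F_M\to\mathbb F_M$, possibly constant.

Call $c=\sigma(b)$ the *option* of the symbol $b$. At steps outside $\kappa_c$, the request sends $b$ to $((\kappa_c,\nu),e(b))$. In frame $\gamma$ of $\kappa_c$, it treats $b$ as the request $\psi(\lambda(\gamma))$ of that frame's copy of $G_{k-1}$ does.

Property (1) follows by induction. Every lifetime is a union of at most two intervals, and for $k\ge1$ no lifetime is the whole horizon.

**Lemma 5 (Proof in Appendix A.3).** *For $K=\lceil\log_5\log N\rceil$, the gadget $G_K$ can be built in time $N^{O(1)}$.*

The next definitions describe a solution as the gadget sees it. Doors stand for the times at which a cluster pays for a change.

**Definition 1 (Plans and walks).** A *port* is a triple $(\omega,\beta,b)\in\Omega_k\times\{0,1\}\times\Sigma$. A *plan* $\Delta$ gives each port $p$ a finite set $\Delta(p)\subset\mathbb Z$ of *doors*. A port is *used* if it has a door.

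A *walk* for a request $\rho$ is a sequence of symbols $b_t$, one for each step of the horizon, whose ports $p_t=(\rho(b_t,t),b_t)$ satisfy two conditions:

- every $p_t$ is used; and
- $t\in\Delta(p_t)\cap\Delta(p_{t+1})$ whenever $p_t\ne p_{t+1}$.

A request with no walk is *blocked*.

**Definition 2 (Load and spoiled sites).** For a site $\omega$ of level $l$, put
$$w(\omega,b)=\min\{D_l,\ |\Delta(\omega,0,b)|+|\Delta(\omega,1,b)|\}.$$
The *load* of a set of sites is the average of $\sum_bw(\omega,b)$ over that set. A site $\omega$ is *spoiled* if, for some $b$, both $(\omega,0,b)$ and $(\omega,1,b)$ are used.

A walk can cope with the cell $\kappa_c$ of its option in two ways. It can avoid the cell by changing option. To allow this for all requests, the plan needs doors at $D_k$ different time scales, for $\Omega(D_k)$ symbols at each scale. Alternatively, the walk can cross the cell. The gadgets inside are 25 times easier, but only about a $1/h$ share of the symbols is available there. The next lemma makes this precise.

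**Lemma 6.** *Suppose that a plan for $G_k$ has load at most $\alpha_k$ and spoils at most an $\eta_k$ fraction of the sites. Then some request is blocked.*

*Proof.* For $k=0$, the only site is not spoiled, and at most $h\le\ell_0$ symbols have a used port. By Fact 1, some $e$ selects the unused port of each of these symbols. The corresponding request is blocked.

Let $k\ge1$. We choose the parameters of a blocked request one after another.

*Step 1: the cells and the index $\nu$.* For $0\le s\le D_k$, divide the horizon into *windows of scale $s$*, each made of $(2h)^s$ consecutive cells. Consider a door $t$ of a port at a new site $(\kappa,\nu)$, with $t$ and $t+1$ in the horizon. Its *scale* is the least $s$ such that the scale-$s$ window containing $\kappa$ contains both $t$ and $t+1$.

For $s\in[D_k]$, call $b$ *$s$-marked* at $(\kappa,\nu)$ if one of its two ports there has a door of scale $s$. A symbol $b$ is $s$-marked at $(\kappa,\nu)$ for at most $w((\kappa,\nu),b)$ values of $s$.

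Call a cell $\kappa$ *good for $(\nu,s)$* if:

1. at most $16hD_k$ symbols are $s$-marked at $(\kappa,\nu)$;
2. the site $(\kappa,\nu)$ is not spoiled;
3. the old sites of $\kappa$ have load at most $A:=16\alpha_k$; and
4. at most a $16\eta_k$ fraction of the old sites of $\kappa$ are spoiled.

The new sites have load at most $2\alpha_k$ and spoiled fraction at most $2\eta_k\le1/8$, and so do the old sites. Choose $\kappa$, $\nu$ and $s\in[D_k]$ uniformly at random. The expected number of $s$-marked symbols is at most $2\alpha_k/D_k=2hD_k$. By Markov's inequality, each of the four conditions fails with probability at most $1/8$. We can therefore fix $(\nu,s)$ for which at least half of the cells are good.

Some window $J$ of scale $s$ has at least half of its cells good. It consists of $2h$ windows of scale $s-1$, so at least $h$ of these contain a good cell. Choose distinct such windows $J_1,\dots,J_h$ and good cells $\kappa_c\subseteq J_c$.

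*Step 2: the options $\sigma$.* Let $w_c(b)$ be the average of $w(\omega,b)$ over the old sites of $\kappa_c$. Then $w_c(b)\le D_{k-1}\le A/h$ and $\sum_bw_c(b)\le A$. For a random $\sigma\in\mathcal H(h,2)$, put $X_c=\sum_{b:\sigma(b)=c}w_c(b)$. Fact 1 gives
$$\mathbb E[X_c^2]\le\frac2h\sum_bw_c(b)^2+\frac2{h^2}\Big(\sum_bw_c(b)\Big)^2\le\frac{4A^2}{h^2}.$$
Fix $\sigma$ with $\sum_cX_c^2\le4A^2/h$. Since $A=400\alpha_{k-1}$, every $c$ satisfies
$$X_c\le\frac{2A}{\sqrt h}=\frac{800}{4096}\,\alpha_{k-1}\le\frac{\alpha_{k-1}}4 .$$

*Step 3: the affine map $\lambda$.* Let $\Delta_c$ be the plan obtained by erasing all doors of symbols whose option is not $c$. Under $\Delta_c$, the old sites of $\kappa_c$ have load $X_c\le\alpha_{k-1}/4$ and spoiled fraction at most $16\eta_k=\eta_{k-1}/4$. By Markov's inequality, at least $M/2$ frames of $\kappa_c$ satisfy the induction hypothesis. For each such frame $\gamma$, fix a request $\rho_{c,\gamma}\in\mathcal R_{k-1}$ that is blocked in that frame under $\Delta_c$.

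Choose $\lambda$ uniformly at random. For fixed $c$, the events $\psi(\lambda(\gamma))=\rho_{c,\gamma}$ are pairwise independent, and each has probability at least $4h/M$. The number of them that occur has mean $\mu\ge2h$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/(2h)$.

By a union bound over $c$, we can fix $\lambda$ so that every $\kappa_c$ has a frame $\gamma$ in which $\psi(\lambda(\gamma))$ is blocked under $\Delta_c$.

*Step 4: the bits $e$.* Consider the symbols $b$ that are $s$-marked at $(\kappa_{\sigma(b)},\nu)$. There are at most $h\cdot16hD_k=\ell_k$ of them. Each has an unused port at that site, since the site is not spoiled. By Fact 1, fix $e$ selecting the unused port for each of them.

This completes the request $\rho$. Consider a used port $((\kappa_c,\nu),e(b),b)$ with $\sigma(b)=c$. By the choice of $e$, it has no door of scale $s$. Hence
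$$\text{each of its doors $t$ with $t,t+1\in J$ satisfies $t,t+1\in J_c$.}\tag{2}$$

*Step 5: $\rho$ is blocked.* Suppose that $\rho$ has a walk, and let $c$ be the option of its symbol at the first step of $J$. We claim that the option remains $c$ through the last step of $\kappa_c$.

If not, take the first $t$ with $\min J\le t<\max\kappa_c$ such that $b_{t+1}$ has an option $c'\ne c$. Then $t$ is a door of both $p_t$ and $p_{t+1}$. If $t\in\kappa_c$, then $t+1\in\kappa_c\subseteq J_c$. If $t\notin\kappa_c$, then $p_t$ is at the site $(\kappa_c,\nu)$, and (2) again gives $t+1\in J_c$.

In particular $t+1\notin\kappa_{c'}$, so $p_{t+1}$ is at the site $(\kappa_{c'},\nu)$. Now (2) gives $t+1\in J_{c'}$. This is impossible because $J_c$ and $J_{c'}$ are disjoint, and the claim follows.

The walk therefore uses only symbols of option $c$ during $\kappa_c$. Its restriction to each frame $\gamma$ of $\kappa_c$ is a walk for $\psi(\lambda(\gamma))$ under $\Delta_c$. This contradicts Step 3. ∎

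### 4.2 Forcing few spoiled sites

A Label Cover instance is a bipartite multigraph $(U,V,\mathcal E)$ with a partial map $\pi:\Sigma\to\Sigma$ on each edge. A labeling of the vertices satisfies the edge $uv$ if $\pi$ sends the label of $u\in U$ to the label of $v\in V$. The *value* of the instance is the largest fraction of edges that a labeling can satisfy.

**Fact 2 (Dinur and Steurer [11, Corollary 1.4], building on [16]).** *For every constant $c>0$, it is NP-hard to decide whether a Label Cover instance of size $N$ with $|\Sigma|\le N$ has value $1$ or value at most $(\log N)^{-c}$.*

If the edges carry weights summing to 1, replace an edge of weight $p$ by $\lfloor2p|\mathcal E|\rfloor$ parallel edges. This preserves value 1 and at most doubles the value. We may thus take an unweighted instance whose value is either 1 or at most $\varepsilon=2(\log N)^{-14}$.

**Tests.** Let $U'$ contain $\deg(u)$ copies of each $u\in U$. A random *test* $\xi=(u_0,\pi_0,u_1,\pi_1)$ is drawn as follows. Choose $v\in V$ with probability proportional to its degree. Then, independently for $\beta=0,1$, choose a uniform edge at $v$, let $\pi_\beta$ be its map, and let $u_\beta$ be a uniform copy of its other endpoint. There are polynomially many tests, and each $u_\beta$ is uniform in $U'$.

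If the value is at most $\varepsilon$, then all maps $a_0,a_1:U'\to\Sigma$ satisfy
$$\Pr_\xi\big[\pi_0(a_0(u_0))=\pi_1(a_1(u_1))\big]\le\varepsilon,\tag{3}$$
where equality requires both sides to be defined. To see this, label each $u\in U$ by the value of $a_0$ on a random copy. Label each $v$ by $\pi_1(a_1(u_1))$ for a random edge at $v$ and a random copy, or arbitrarily if this is undefined. The expected fraction of satisfied edges is at least the left side of (3).

**The instance.** Take the gadget $G_K$ of Lemma 5 and let $[T]$ be its horizon. Write $\Omega,\alpha,\eta$ for $\Omega_K,\alpha_K,\eta_K$, and put $B=|\Omega||U'|$.

- The facilities are the tuples $(\omega,\beta,u,a)\in\Omega\times\{0,1\}\times U'\times\Sigma$.
- The clients are the pairs $(\xi,\rho)$ of a test and a request.
- At time $t$, such a facility and client are at distance $0$ if $u=u_\beta$, $\pi_\beta(a)$ is defined, and $\rho(\pi_\beta(a),t)=(\omega,\beta)$. Otherwise they are at distance $\alpha B$.
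- All $f_{it}$ are zero, and $g=1$.

**Lemma 7.** *If the Label Cover instance has value 1, then $\mathrm{OPT}\le8B$.*

*Proof.* Take a labeling satisfying every edge, and let $a^*(u)$ be the label of the vertex of which $u\in U'$ is a copy. For a client $(\xi,\rho)$, put $b=\pi_0(a^*(u_0))=\pi_1(a^*(u_1))$. At time $t$, assign it to $(\omega,\beta,u_\beta,a^*(u_\beta))$, where $(\omega,\beta)=\rho(b,t)$.

All radii are zero, and at most $2B$ facilities ever have a client. By (1), the cluster of such a facility is constant on $L_\omega$ and empty elsewhere. It therefore changes at most four times. ∎

**Lemma 8.** *If the value is at most $\varepsilon$ and $N$ is large enough, then $\mathrm{OPT}>\alpha B/2$.*

*Proof.* Suppose that a solution costs at most $\alpha B/2$. Then all its radii are zero. For each facility $i$, let $\Gamma(i)=\{t:C_{it}\ne C_{i,t+1}\}$, so that $\sum_i|\Gamma(i)|\le\alpha B/2$. A facility at the site $\omega$ is empty outside $L_\omega\neq[T]$. Hence every facility that ever has a client has $\Gamma(i)\ne\emptyset$.

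Each test $\xi$ defines a plan
$$\Delta_\xi(\omega,\beta,b)=\bigcup_{a:\ \pi_\beta(a)=b}\Gamma(\omega,\beta,u_\beta,a).$$

*No request is blocked under $\Delta_\xi$.* Let $i_t=(\omega_t,\beta_t,u_{\beta_t},a_t)$ be the facility of the client $(\xi,\rho)$ at time $t$, and put $b_t=\pi_{\beta_t}(a_t)$. Since the distance is zero, the port of $b_t$ at time $t$ is $p_t=(\omega_t,\beta_t,b_t)$. This port is determined by $i_t$, and its doors include the nonempty set $\Gamma(i_t)$. If $p_t\ne p_{t+1}$, then $i_t\ne i_{t+1}$, so $t\in\Gamma(i_t)\cap\Gamma(i_{t+1})$. Thus $(b_t)$ is a walk for $\rho$.

We obtain a contradiction by finding a test whose plan satisfies both hypotheses of Lemma 6.

*Load.* Each $u_\beta$ is uniform in $U'$, so the expected load of $\Delta_\xi$ is at most $\sum_i|\Gamma(i)|/B\le\alpha/2$. The load exceeds $\alpha$ with probability at most $1/2$.

*Spoiled sites.* Define the lists $\Lambda(\omega,\beta,u)=\{a:\Gamma(\omega,\beta,u,a)\ne\emptyset\}$, and put $m=4\alpha/\eta$. Call a pair $(\omega,\xi)$ *long* if
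$$|\Lambda(\omega,0,u_0)|+|\Lambda(\omega,1,u_1)|>m.$$
For a uniform site and a random test, the left side has mean at most $\alpha/2$. The pair is therefore long with probability at most $\eta/8$.

Now fix $\omega$. For all $\beta$ and $u$, draw $a_\beta(u)$ independently and uniformly from $\Lambda(\omega,\beta,u)$, choosing arbitrarily if the list is empty. If $\Delta_\xi$ spoils $\omega$ and $(\omega,\xi)$ is not long, then the equality in (3) holds with probability at least $m^{-2}$. By (3), such tests have total probability at most $m^2\varepsilon$.

We have $\alpha=O(\log^2N)$ and $1/\eta=O(\log^3N)$, so $m^2/\eta=O(\log^{13}N)$. Thus $m^2\varepsilon\le\eta/8$ for large $N$. The expected fraction of spoiled sites is then at most $\eta/4$, so this fraction exceeds $\eta$ with probability at most $1/4$.

Some test therefore satisfies both hypotheses. Lemma 6 gives a blocked request, which is a contradiction. ∎

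*Proof (of Theorem 2).* By Lemma 5, the reduction runs in deterministic polynomial time. By Lemmas 7 and 8, the optima in the two cases differ by a factor greater than $\alpha/16\ge D_K^2\ge\log^2N$. Finally, $N\le(2h)^{D_K}\le n\le N^{O(1)}$, so $\log^2N\ge c_0\log^2n$ for an absolute constant $c_0>0$. ∎

## 5 Conclusion and Open Problems

For arbitrary distances, and unless $P=NP$, charging changes per cluster moves the approximation threshold of DSRC from $\Theta(\log n)$ to $\Theta(\log^2n)$. The extra logarithm appears only when both arrivals and departures are charged.

Our hard instances violate the triangle inequality, and we do not know the best ratio for metric Roster-DSRC. They also use a number of time steps polynomial in $n$, so the exact dependence on $T$ for short horizons remains open. Finally, one could charge once for each ordered pair of clusters between which clients move. Lemma 1 does not apply to that cost, since many such pairs can arise among a few pieces.

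## A Omitted proofs

### A.1 Proof of Lemma 1 (Tilings)

Given a solution, cut the timeline of each facility between $t$ and $t+1$ whenever it pays for a change there. On each resulting interval, its clusters are constant (Roster) or nonincreasing (Arrival). Discarding the empty clusters gives a tiling with the same opening cost. Each paid change accounts for at most two charged endpoints.

Given a tiling, assign each client at each step to the facility of the piece covering it. By subadditivity, the opening cost is at most that of the pieces. If $j$ joins the cluster of $i$ at time $t+1$, then the piece covering $(j,t+1)$ starts at $t+1$. In Roster-DSRC, if $j$ leaves the cluster of $i$ after time $t$, then the piece covering $(j,t)$ ends at $t$. Distinct paid changes thus correspond to distinct charged endpoints. ∎

### A.2 Proof of Lemma 2 (Preprocessing)

**The linear program.** Let $\iota=(i,I)$ range over pairs of a facility and a time interval. For $t\in I$, let $r$ range over $\{d_{ijt}:j\in C\}$. Consider the following polynomial-size program in nonnegative variables:
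$$\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{\iota}\Big(g\,\partial(I)\,z_\iota+\sum_{t\in I}\sum_r(f_{it}+r)\,y_{\iota rt}\Big)\\[2mm]
\text{subject to}&\displaystyle\sum_{\iota:\,t\in I}x_{\iota jt}=1\qquad(\forall j,t),\\[2mm]
&\displaystyle x_{\iota jt}\le z_\iota,\qquad x_{\iota jt}\le\sum_{r\ge d_{ijt}}y_{\iota rt}\qquad(\forall\iota,\ j,\ t\in I).
\end{array}$$
Whenever $t,t+1\in I$, we also require $x_{\iota jt}=x_{\iota j(t+1)}$ in Roster-DSRC and $x_{\iota jt}\ge x_{\iota j(t+1)}$ in Arrival-DSRC. By Lemma 1, the optimal value LP is at most $2\,\mathrm{OPT}$.

**Pieces.** Take an optimal solution. For each $\iota$ and $\theta\in(0,1]$, form the sets $S_t(\theta)=\{j:x_{\iota jt}\ge\theta\}$. The nonempty ones, if there are any, form a piece. Each $\iota$ gives at most $nT$ pieces, and we weight each by the measure of the values $\theta$ that produce it. Every $(j,t)$ is then covered with total weight exactly 1.

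The pieces from $\iota$ have total weight at most $z_\iota$, and each pays $g\,\partial(I)$ for its endpoints. With the convention $\max\emptyset=0$, their weighted opening cost at time $t$ is
$$f_{it}\max_jx_{\iota jt}+\int_0^\infty\max\{x_{\iota jt}:d_{ijt}>u\}\,du\ \le\ f_{it}\sum_ry_{\iota rt}+\int_0^\infty\sum_{r>u}y_{\iota rt}\,du .$$
The right side equals $\sum_r(f_{it}+r)y_{\iota rt}$. The weighted cost of all the pieces is therefore at most LP.

**Epochs.** Let $s(t)$ be the total weight of the pieces starting at $t$. Build the epochs from left to right. An epoch starting at $t_0$ ends at the largest $t_1\le T$ with $\sum_{t_0<t\le t_1}s(t)\le1/2$.

The pieces covering $(j,t_1)$ have weight 1, and those among them that start after $t_0$ have weight at most $1/2$. The others cover $j$ throughout the epoch, since client sets never grow along a piece.

Let $Z$ be the number of epochs. Every epoch but the last satisfies $\sum_{t_0<t\le t_1+1}s(t)>1/2$, and these ranges of $t$ are disjoint. Hence
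$$g(Z-1)\le2g\sum_{t\ge2}s(t)\le2\,\mathrm{LP}.$$

**Batches.** Group the epochs into runs of $n$, the last of which may be shorter. Cut every piece at the boundaries between batches. This preserves the weight covering a client throughout an epoch.

There are at most $(Z-1)/n$ boundaries. The pieces present at any one step have total weight at most $n$, since each covers some client at that step. Each cut adds at most $2g$ to the cost of a piece. The weighted cost therefore grows by at most $2g(Z-1)\le4\,\mathrm{LP}$, for a total of at most $5\,\mathrm{LP}\le10\,\mathrm{OPT}$. ∎

### A.3 Proof of Lemma 5 (Size of the gadget)

Let $\zeta_k=\log\max(|\Omega_k|,|\mathcal R_k|)$, and recall that $h$ is a constant. Fact 1 gives $\zeta_0=O(\log\log N)$. For $k\ge1$ we have $\log M\le\zeta_{k-1}+O(1)$ and $\log Q=O(5^k)$. Moreover,
$$|\Omega_k|=2QM\,|\Omega_{k-1}|,\qquad|\mathcal R_k|=Q^h\,M^3\,|\Omega_{k-1}|\cdot|\mathcal H(h,2)|\cdot|\mathcal H(2,\ell_k)|.$$
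Therefore $\zeta_k\le4\zeta_{k-1}+O(5^k+\log\log N)$. Since $4^K=O((\log N)^{0.87})$, this gives
$$\zeta_K=O(5^K+4^K\log\log N)=O(\log N).$$
Each time step has its own site of level 0, so the horizon has at most $|\Omega_K|$ steps. All sites and requests, as well as the fields and the families of Fact 1, can thus be listed in time $N^{O(1)}$. ∎
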